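# The limit of the central path in second-order and symmetric cone programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limit of the logarithmic central path of a strictly feasible, solvable linear program over a symmetric cone, without strict complementarity or nondegeneracy. The results cover the classical path when the solution set is bounded, and the path of the logarithmic proximal distance in all cases. The data single out one element $a^*$ of the Jordan algebra, which a finite sequence of exactly solved conic feasibility problems produces. The path agrees with $\mu^{a^*}$ up to constant factors. Its limit is the center of the solution set with respect to a self-concordant barrier constructed from $a^*$, and the same barrier gives the limit of the exact logarithmic interior proximal method. We also find the least integer $q$ for which the path is analytic in $\mu^{1/q}$ at zero. It satisfies $q\le 2^\delta$, where $\delta$ is the defect in strict complementarity, and second-order cone programs attain this bound. Finally, computing the limit to high precision is at least as hard as solving simple stochastic games, even when the solution set is a known segment.

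*Keywords:* Second-order cone programming; Semidefinite programming; Central path; Interior proximal methods; Strict complementarity; Facial reduction

## 1. Introduction

We study the conic program

$$\min\ \langle c,x\rangle\quad\text{s.t.}\quad Ax=b,\quad x\in\mathcal K, \tag{1}$$

where $\mathcal K$ is the cone of squares of a Euclidean Jordan algebra $\mathbb E$ of rank $n$. This includes linear second-order cone programming (SOCP) and semidefinite programming (SDP). Write $\mathcal V=\{x: Ax=b\}$, and let $X_*$ be the solution set. For a fixed $g\in\mathcal K$, the *central path* is

$$x(\mu):=\operatorname{argmin}\{\mu^{-1}\langle c,x\rangle+\langle g,x\rangle-\ln\det x \mid x\in\mathcal V\cap\operatorname{int}\mathcal K\},\qquad \mu>0. \tag{2}$$

The classical path has $g=0$. The choice $g=y^{-1}$ gives the path associated with $H(\cdot,y)$, where

$$H(x,y):=-\ln\det x+\ln\det y+\langle y^{-1},x\rangle-n \tag{3}$$

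is the logarithmic proximal distance.

For proximal distances over second-order cones (SOCs) that stay finite on the boundary, Pan and Chen [1, Theorem 5.1] proved that the central path tends to the solution nearest to $y$. They deduced convergence theorems for interior proximal methods on linear SOCPs. The distance (3), which is their Example 4.1, is infinite at every boundary solution, so this selection rule has no meaning for it.

The same difficulty is well known for $g=0$. Under strict complementarity, the central path of an SDP converges to the analytic center of $X_*$ [2] and is analytic at $\mu=0$ [3]. Halická, de Klerk and Roos [4] showed that in general the limit exists but need not be the analytic center. Two partial descriptions followed. The limit is the analytic center of a certain subset of $X_*$ [5], and it solves a convex problem related to the analytic center problem [6]. Da Cruz Neto, Ferreira and Monteiro [7] characterized it when the degenerate diagonal blocks of the path are $O(\sqrt\mu)$, and proved analyticity in $\mu^{1/4}$ in that case. For a general SDP of order $n$ with $m$ constraints, Basu and Mohammad-Nezhad [8] proved analyticity in $\mu^{1/q}$ for some $q\le 2^{O(m^2+n^2m+n^4)}$.

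Under assumptions (A1) and (A2) below, this paper describes the limit completely in terms of the data.

- There is exactly one *balanced exponent* $a^*\in\mathbb E$, defined by two strict feasibility conditions, and $x(\mu)$ lies between two constant multiples of $\mu^{a^*}$ (Theorem 3.1). A weighted facial reduction finds $a^*$ in finitely many steps (Theorem 3.3).
- The exponent determines a self-concordant barrier $\Psi$ on the smallest face containing $X_*$. The limit of the path minimizes $\Psi+\langle g,\cdot\rangle$ over $X_*$ (Theorem 4.1). The limit of the exact interior proximal method with distance (3) follows (Corollary 4.1).
- The least admissible $q$ is the common denominator of the eigenvalues of $a^*$. It is at most $2^\delta\le 2^n$, with $\delta$ defined below, and the bound $2^\delta$ is attained (Theorems 3.2 and 4.2, Example 5.1).
- The values of a stopping simple stochastic game occur as the eigenvalues of $a^*$ for an explicit SOCP, and can be recovered from limits of central paths (Proposition 5.1).

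Rescaling the path and applying the implicit function theorem is the technique of [7,9,10], where the scaling is known in advance. The main point here is that a suitable scaling always exists and is determined by the data. Degeneration along a distinguished one-parameter group is familiar from invariant theory [11]. The comparison of the path with the largest point of a sublevel set parallels the tropical central path [12]. Our reduction procedure is a weighted version of that of Borwein and Wolkowicz [13], and the encoding of games adapts an idea of Allamigeon, Gaubert and Skomra [14].

Throughout, $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, $e$ is the identity, $x\preceq y$ means $y-x\in\mathcal K$, and $\mathcal L:=\ker A$. Asymptotic statements refer to $\mu\to0^+$. We write $u(\mu)\lesssim v(\mu)$ if $u(\mu)\preceq Cv(\mu)$ for some $C>0$ and all small $\mu$, and $u\asymp v$ if also $v\lesssim u$. We assume:

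**(A1)** $\mathcal V\cap\operatorname{int}\mathcal K\ne\emptyset$ and $X_*\neq\emptyset$.

**(A2)** $g\in\mathcal K$, and $\langle g,d\rangle>0$ for every nonzero recession direction $d$ of $X_*$.

Condition (A2) holds for every $g\in\operatorname{int}\mathcal K$, and for $g=0$ if $X_*$ is bounded. By (A1) and conic duality, the set

$$S_*:=\{s\in(c+\mathcal L^\perp)\cap\mathcal K \mid \langle s,x\rangle=0\ \ \forall x\in X_*\}$$

of optimal dual slacks is nonempty. We fix $x^*\in X_*$ and $s^*\in S_*$. On $\mathcal V$, the optimality gap is $\langle c,x-x^*\rangle=\langle s^*,x\rangle$. The *defect* is

$$\delta:=n-\max_{x\in X_*}\operatorname{rank}x-\max_{s\in S_*}\operatorname{rank}s,$$

and strict complementarity means $\delta=0$.

## 2. Preliminaries

We use the following facts from [15]. Every $a\in\mathbb E$ has a spectral decomposition $a=\sum_{i=1}^n a_ip_i$, where the Jordan frame $p_1,\dots,p_n$ consists of orthogonal idempotents of trace one with sum $e$. We put $\mu^a:=\sum_i\mu^{a_i}p_i$. The *support* of $z\in\mathcal K$ is the sum of the idempotents belonging to its positive eigenvalues. The quadratic representation is denoted by $P$.

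**(J1)** If $u,v\in\mathcal K$, then $\langle u,v\rangle\ge0$, with equality if and only if $u\circ v=0$.

**(J2)** For invertible $w$, the operator $P(w)$ is self-adjoint and maps $\operatorname{int}\mathcal K$ onto itself. Moreover, $P(w)e=w^2$, $\det(P(w)x)=(\det w)^2\det x$, and $(P(w)x)^{-1}=P(w)^{-1}x^{-1}$.

**(J3)** Orthogonal idempotents $e_i$ with sum $e$ give an orthogonal Peirce decomposition $\mathbb E=\bigoplus_{i\le j}\mathbb E^{ij}$. If $w=\sum_i w_ie_i$, then multiplication by $w$ acts on $\mathbb E^{ij}$ as $(w_i+w_j)/2$, and $P(w)$ acts as $w_iw_j$. Each $\mathbb E^{ii}$ is a subalgebra. The orthogonal projection onto it maps $\operatorname{int}\mathcal K$ into the relative interior of the face $\mathcal K\cap\mathbb E^{ii}$.

Applying $P(x^{-1/2})$ gives a further fact.

**(J4)** For $x(\mu)\in\operatorname{int}\mathcal K$ and $y(\mu)\in\mathcal K$, we have $y\lesssim x$ if and only if $\langle x^{-1},y\rangle=O(1)$.

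The function $-\ln\det x$ has gradient $-x^{-1}$ and a positive definite Hessian. It is self-concordant: $|D^3F[h,h,h]|\le2(D^2F[h,h])^{3/2}$ holds for $F=-\ln\det$ [16]. A half-line is counted as a cone of rank one.

We call $a$ an *exponent* if $0\preceq a\preceq e$. It splits $\mathbb E$ into the orthogonal *weight spaces*

$$\mathbb E_\beta:=\{v\mid a\circ v=\beta v\},\qquad 0\le\beta\le1,$$

of which finitely many are nonzero. Let $\pi_\beta$ be the orthogonal projection onto $\mathbb E_\beta$. By (J3),

$$D_\mu:=P(\mu^{a/2})=\sum_\beta\mu^\beta\pi_\beta .$$

On an SOC block, the two spectral vectors of $a$ have weights $\lambda_1(a)$ and $\lambda_2(a)$, and their orthogonal complement has the mean of these weights. Define

$$\mathcal L_\beta:=\pi_\beta\Big(\mathcal L\cap\bigoplus_{\gamma\le\beta}\mathbb E_\gamma\Big),\qquad \mathcal L^a:=\bigoplus_\beta\mathcal L_\beta. \tag{4}$$

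Thus $\mathcal L^a$ is spanned by the highest-weight components of the vectors in $\mathcal L$, and is found by Gaussian elimination.

**Lemma 2.1.** *For every exponent $a$, we have $D_\mu^{-1}\mathcal L\to\mathcal L^a$ and $D_\mu\mathcal L^\perp\to(\mathcal L^a)^\perp$, in the sense of convergence of orthogonal projections.*

**Proof.** Choose a basis $l_1,\dots,l_r$ of $\mathcal L$ adapted to the increasing subspaces $\mathcal L\cap\bigoplus_{\gamma\le\beta}\mathbb E_\gamma$. If $\beta_j$ is the highest weight occurring in $l_j$, then the vectors $\pi_{\beta_j}l_j$ form a basis of $\mathcal L^a$. The vectors

$$\mu^{\beta_j}D_\mu^{-1}l_j=\sum_{\beta\le\beta_j}\mu^{\beta_j-\beta}\pi_\beta l_j \tag{5}$$

form a basis of $D_\mu^{-1}\mathcal L$ and converge to them. Finally, $D_\mu\mathcal L^\perp=(D_\mu^{-1}\mathcal L)^\perp$. □

**Lemma 2.2.** *If $\mu^a\asymp\mu^{a'}$, then $a=a'$.*

**Proof.** Write $a=\sum a_ip_i$ and $a'=\sum a_j'p_j'$. By (J4), the sum $\sum_{i,j}\mu^{a_i-a_j'}\langle p_i,p_j'\rangle$ is bounded. Its terms are nonnegative, so $\langle p_i,p_j'\rangle=0$ when $a_i<a_j'$. By symmetry, the same holds when $a_i>a'_j$. Hence $\|a-a'\|^2=\sum_{i,j}(a_i-a_j')^2\langle p_i,p_j'\rangle=0$. □

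**Lemma 2.3.** *The path (2) is well defined and semialgebraic. Moreover:*

(a) *$x(\mu)=O(1)$, $x(\mu)^{-1}=O(\mu^{-1})$, and $\langle s^*,x(\mu)\rangle=O(\mu)$.*

(b) *If $y(\mu)$ is feasible and bounded, with $\langle s^*,y(\mu)\rangle=O(\mu)$, then $y(\mu)\lesssim x(\mu)$. In particular, $x^*\lesssim x(\mu)$, and $x(t\mu)\lesssim x(\mu)$ for each fixed $t>0$.*

**Proof.** We may replace $c$ by $s^*$ in (2). By (A2), the functional $\mu^{-1}s^*+g$ is positive on every nonzero recession direction of the feasible set, so it grows linearly there. Since $\ln\det$ grows at most logarithmically, the minimizer exists. It is unique, and is characterized among the points of $\mathcal V\cap\operatorname{int}\mathcal K$ by the semialgebraic condition

$$x(\mu)^{-1}\in\mu^{-1}s^*+g+\mathcal L^\perp. \tag{6}$$

Pairing with $y-x(\mu)$ for a feasible $y$ gives

$$\langle x(\mu)^{-1},y\rangle+\langle\mu^{-1}s^*+g,x(\mu)\rangle=n+\langle\mu^{-1}s^*+g,y\rangle .$$

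Both terms on the left are nonnegative. Taking $y=x^*$ gives the third estimate in (a). It also bounds $\langle s^*+g,x(\mu)\rangle$, which gives the first. A strictly feasible $y$ gives the second. Taking $y=y(\mu)$ and using (J4) proves (b). □

## 3. The balanced exponent

The following definition involves neither the path nor $g$.

**Definition 3.1.** An exponent $a$ is *balanced* if

**(B1)** $x^*\in\mathbb E_0$ and $s^*\in\mathbb E_1$;

**(B2)** $x^*+\mathcal L^a$ meets $\operatorname{int}\mathcal K$;

**(B3)** $s^*+\mathbb E_0+(\mathcal L^a)^\perp$ meets $\operatorname{int}\mathcal K$.

We first show that a single constant exponent captures the size of the path, although the Jordan frame of $x(\mu)$ moves with $\mu$.

**Proposition 3.1.** *There is an exponent $a$ with $x(\mu)\asymp\mu^a$.*

**Proof.** By semialgebraic choice, we can write $x(\mu)=\sum_i\lambda_i(\mu)p_i(\mu)$ with semialgebraic eigenvalues and a semialgebraic Jordan frame. These functions are bounded near zero. Hence, for some integer $N\geq1$, they are convergent power series in $\mu^{1/N}$ (see [17] for both facts). Lemma 2.3(a) gives $\lambda_i(\mu)\asymp\mu^{a_i}$ with $0\le a_i\le1$. The limits $p_i(0)$ form a Jordan frame. Put $a:=\sum_i a_ip_i(0)$.

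For fixed $t>0$, Lemma 2.3(b) and (J4) give $\langle x(\mu)^{-1},x(t\mu)\rangle=O(1)$. Each spectral term of $x(t\mu)$ contributes a nonnegative amount, so

$$\langle x(\mu)^{-1},p_i(t\mu)\rangle=O(\mu^{-a_i}). \tag{7}$$

We extrapolate this estimate to $t=0$. Fix distinct $t_1,\dots,t_N>0$, and solve the Vandermonde system

$$\sum_j\gamma_j=1,\qquad \sum_j\gamma_jt_j^{k/N}=0\quad(1\le k<N).$$

Then $p_i(0)=\sum_j\gamma_jp_i(t_j\mu)+O(\mu)$. Since $x(\mu)^{-1}=O(\mu^{-1})$, it follows from (7) that

$$\langle x(\mu)^{-1},p_i(0)\rangle=O(\mu^{-a_i})+O(1)=O(\mu^{-a_i}).$$

Therefore $\langle x(\mu)^{-1},\mu^a\rangle=O(1)$.

Now let $\xi(\mu):=D_\mu^{-1}x(\mu)$. By (J2),

$$\operatorname{tr}\big(\xi(\mu)^{-1}\big)=\langle x(\mu)^{-1},\mu^a\rangle=O(1),\qquad \det\xi(\mu)=\mu^{-\operatorname{tr}a}\prod_i\lambda_i(\mu)\asymp1 .$$

The first estimate bounds all eigenvalues of $\xi(\mu)$ away from zero, and the second then bounds them above. Thus $\xi(\mu)\asymp e$, which is the claim. □

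For any exponent satisfying (B1), we have $D_\mu x^*=x^*$ and $D_\mu s^*=\mu s^*$. By (6), the rescaled path $\xi(\mu)=D_\mu^{-1}x(\mu)$ then satisfies

$$\xi(\mu)\in x^*+D_\mu^{-1}\mathcal L,\qquad \xi(\mu)^{-1}\in s^*+D_\mu g+D_\mu\mathcal L^\perp. \tag{8}$$

**Proposition 3.2.** *Let the exponent $a$ satisfy* (B1). *Then* (B2) *implies $\mu^a\lesssim x(\mu)$, and* (B3) *implies $x(\mu)\lesssim\mu^a$.*

**Proof.** Assume (B2). By Lemma 2.1, there are points $\eta(\mu)\in x^*+D_\mu^{-1}\mathcal L$ converging to a point of $\operatorname{int}\mathcal K$. For small $\mu$, the point $y(\mu):=D_\mu\eta(\mu)$ is feasible. Also $y(\mu)\asymp\mu^a$ and $\langle s^*,y(\mu)\rangle=\mu\langle s^*,\eta(\mu)\rangle$. Lemma 2.3(b) gives $\mu^a\lesssim x(\mu)$.

Assume (B3). By Lemma 2.1, there are $v\in\mathbb E_0$ and $w(\mu)\in D_\mu\mathcal L^\perp$ such that $s^*+v+w(\mu)$ converges to a point of $\operatorname{int}\mathcal K$. By (8) and Lemma 2.3(a),

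$$\langle s^*+v+w(\mu),\xi(\mu)\rangle=\mu^{-1}\langle s^*,x(\mu)\rangle+\langle v,x(\mu)\rangle+\langle w(\mu),x^*\rangle=O(1).$$

Hence $\xi(\mu)$ is bounded, that is, $x(\mu)\lesssim\mu^a$. □

**Theorem 3.1.** *Under* (A1), *there is exactly one balanced exponent $a^*$, and it does not depend on the choice of $x^*$ and $s^*$. Take the weight spaces and $D_\mu$ with respect to $a^*$. For every $g$ satisfying* (A2), *the following hold.*

(a) *$x(\mu)\asymp\mu^{a^*}$, and $D_\mu^{-1}x(\mu)$ converges to the unique solution $\hat\xi$ of*

$$\min\{\langle s^*+\pi_0g,\xi\rangle-\ln\det\xi\mid \xi\in(x^*+\mathcal L^{a^*})\cap\operatorname{int}\mathcal K\}. \tag{9}$$

(b) *$x(\mu)\to\pi_0\hat\xi$ and $\mu x(\mu)^{-1}\to\pi_1(\hat\xi^{-1})$.*

(c) *$\mathcal K_0:=\mathcal K\cap\mathbb E_0$ is the smallest face of $\mathcal K$ containing $X_*$, and $\operatorname{ri}X_*=\mathcal V\cap\operatorname{ri}\mathcal K_0$. Exactly $\delta$ eigenvalues of $a^*$, counted with multiplicity, lie in $(0,1)$.*

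**Proof.** Fix $g$ satisfying (A2), and take $a=\sum a_ip_i$ from Proposition 3.1. Since $x^*\lesssim x(\mu)\lesssim\mu^a$, we have $\langle p_i,x^*\rangle=0$ whenever $a_i>0$. Since $\langle s^*,\mu^a\rangle=O(\mu)$, we have $\langle p_i,s^*\rangle=0$ whenever $a_i<1$. So (B1) follows from (J1).

The points $\xi(\mu)$ stay in a compact subset of $\operatorname{int}\mathcal K$. By (8) and Lemma 2.1, each cluster point $\hat\xi$ satisfies

$$\hat\xi\in x^*+\mathcal L^a,\qquad \hat\xi^{-1}\in s^*+\pi_0g+(\mathcal L^a)^\perp .$$

This proves (B2) and (B3). These relations are also the optimality conditions of the strictly convex problem (9), so the cluster point is unique.

If $a'$ is any balanced exponent, then $x(\mu)\asymp\mu^{a'}$ by Proposition 3.2, and $a'=a$ by Lemma 2.2. Definition 3.1 does not involve $g$, while the relation $x(\mu)\asymp\mu^a$ does not involve $x^*$ or $s^*$. Hence $a^*=a$ is independent of all three, and (a) is proved.

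Part (b) follows from $D_\mu\to\pi_0$ and $\mu D_\mu^{-1}\to\pi_1$.

For (c), condition (B1) holds for every choice of $x^*$ and $s^*$, so $X_*\subseteq\mathbb E_0$ and $S_*\subseteq\mathbb E_1$. Conversely, a feasible point in $\mathbb E_0$ is orthogonal to $s^*$, and so is optimal. Thus $X_*=\mathcal V\cap\mathcal K_0$. By (6), the two limits in (b) belong to $X_*$ and $S_*$. By (J3), they have full rank in $\mathbb E_0$ and $\mathbb E_1$, respectively. This proves (c). □

Uniqueness strongly restricts the eigenvalues of $a^*$.

**Theorem 3.2.** *Under* (A1), *the eigenvalues of $a^*$ are rational. If $k$ distinct eigenvalues lie in $(0,1)$, then their least common denominator $q$ satisfies $q\le2^k\le2^\delta$.*

**Proof.** We may assume $k\ge1$. Write $a^*=\sum_{i=0}^{k+1}\alpha_ie_i$, where $0=\alpha_0<\alpha_1<\dots<\alpha_{k+1}=1$ and the $e_i$ are orthogonal idempotents with sum $e$. Only $e_0$ and $e_{k+1}$ are allowed to vanish. Collect all valid relations of the form

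$$\alpha_i+\alpha_j=\alpha_h+\alpha_l,\qquad 0\le i,j,h,l\le k+1, \tag{10}$$

and regard them as a linear system in $\alpha_1,\dots,\alpha_k$.

Suppose this system has a second solution. Then it has a solution $\alpha'\ne\alpha$ so close to $\alpha$ that all strict inequalities between the sums $\alpha_i+\alpha_j$ persist. By (J3), the exponent $a'=\sum\alpha_i'e_i$ has the same weight spaces as $a^*$, in the same order, and the same $\mathbb E_0$ and $\mathbb E_1$. Hence $\mathcal L^{a'}=\mathcal L^{a^*}$, and $a'$ is balanced. This contradicts Theorem 3.1.

Thus $k$ of the relations (10) form a nonsingular system with an integer matrix $M$ and an integer right-hand side. By Cramer's rule, $q$ divides $\det M$.

Write (10) as $(\alpha_i-\alpha_h)+(\alpha_j-\alpha_l)=0$. This expresses each row of $M$ as a sum of two rows, each having at most one entry $1$, at most one entry $-1$, and zeros elsewhere. A matrix with rows of this kind is totally unimodular. Multilinearity of the determinant gives $|\det M|\le2^k$. Finally, $k\le\delta$ by Theorem 3.1(c). □

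We can now find $a^*$ without following the path. Let $Q$ be the set of fractions in $[0,1]$ with denominator at most $2^n$. For $\beta\in Q\setminus\{1\}$, let $\beta^+$ be the next element of $Q$.

**Weighted Facial Reduction (WFR).** Start with $a$ equal to the support of $s^*$. While (B2) fails for $a$, find a weight $\beta$ and a nonzero $z\in\mathcal K\cap\mathbb E_\beta$ orthogonal to $x^*$ and to $\mathcal L^a$. Replace $a$ by $a+(\beta^+-\beta)p$, where $p$ is the support of $z$.

**Theorem 3.3.** *Under* (A1), *the WFR is well defined. For any choices of $\beta$ and $z$, it stops at $a^*$ after at most $n4^n$ updates.*

**Proof.** We show that the following properties are preserved:

- the eigenvalues of $a$ belong to $Q$;
- $a\circ s^*=s^*$;
- $x(\mu)\lesssim\mu^a$.

They hold initially by Lemma 2.3(a) and (J4). Since $x^*\lesssim x(\mu)$, they imply (B1), as in the proof of Theorem 3.1.

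Suppose (B2) fails. Then $\mathcal U:=\mathbb Rx^*+\mathcal L^a$ misses $\operatorname{int}\mathcal K$. Indeed, if $tx^*+l$ were interior, we could increase $t$ until it is positive and then divide by $t$. By separation, $\mathcal U^\perp$ contains a nonzero $z'\in\mathcal K$. Let $\beta$ be the lowest weight occurring in $z'$. Since $\mathcal U^\perp$ is invariant under $D_\mu$, the vector $\pi_\beta z'=\lim\mu^{-\beta}D_\mu z'$ is a valid choice of $z$.

Consider any valid choice of $\beta$ and $z$. The spectral idempotents of $a$ for eigenvalues other than $\beta$ lie in other weight spaces, so they are orthogonal to $z$. By (J1), $\beta$ is an eigenvalue of $a$, and $p$ lies below its spectral idempotent.

The family $D_\mu^{-1}x(\mu)$ is bounded. By (8) and Lemma 2.1, its cluster points lie in $x^*+\mathcal L^a$. Hence $\mu^{-\beta}\langle z,x(\mu)\rangle\to0$, and so $\langle p,x(\mu)\rangle=o(\mu^\beta)$. On the other hand,

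$$\langle p,x(\mu)\rangle\asymp\langle p,\mu^{a^*}\rangle\asymp\mu^\alpha$$

for some eigenvalue $\alpha$ of $a^*$, and $\alpha\in Q$ by Theorem 3.2. It follows that $\beta<1$ and $\alpha\ge\beta^+$.

The updated exponent $a'$ satisfies $\mu^{-a'}=\mu^{-a}+(\mu^{-\beta^+}-\mu^{-\beta})p$. Thus $\langle\mu^{-a'},x(\mu)\rangle=O(1)$, which is the third property. The second holds because $\beta<1$ implies $p\circ s^*=0$. The first is clear.

Each update advances at least one of the $n$ eigenvalues within $Q$, and $|Q|-1\le4^n$. At termination, Proposition 3.2 gives $\mu^a\lesssim x(\mu)$. Hence $\mu^a\asymp x(\mu)$, and $a=a^*$ by Lemma 2.2. □

## 4. Limits of central paths and interior proximal methods

In this section all weight spaces refer to $a^*$. Put $\mathcal M:=\bigoplus_{\beta>0}\mathcal L_\beta$, and define

$$\Psi(u):=\min\{\langle s^*,\xi\rangle-\ln\det\xi\mid\xi\in(u+\mathcal M)\cap\operatorname{int}\mathcal K\},\qquad u\in\operatorname{ri}\mathcal K_0. \tag{11}$$

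This function does not depend on $g$. It does not depend on $s^*$ either, because two choices differ by an element of $\mathcal L^\perp\cap\mathbb E_1$, which is orthogonal to $\mathbb E_0+\mathcal M$. We write $\det_0$ for the determinant of the subalgebra $\mathbb E_0$.

**Proposition 4.1.** *Assume* (A1) *and $X_*\ne\{0\}$, and put $\vartheta:=n-\operatorname{tr}a^*$.*

(a) *The minimum in (11) is attained for every $u\in\operatorname{ri}\mathcal K_0$. The function $\Psi$ is smooth, strictly convex and self-concordant, and tends to $+\infty$ at the relative boundary of $\mathcal K_0$.*

(b) *$\Psi(tu)=\Psi(u)-\vartheta\ln t$ for all $t>0$. Thus $\Psi$ is a logarithmically homogeneous self-concordant barrier with parameter $\vartheta$.*

(c) *$\Psi+\ln\det_0$ is constant if and only if $\delta=0$.*

**Proof.** (a) By (B2), there is $\eta\in\operatorname{int}\mathcal K$ with $\eta-\pi_0\eta\in\mathcal M$. For small $\varepsilon>0$, the point $\varepsilon\eta+(u-\varepsilon\pi_0\eta)$ is feasible in (11).

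By (B3), there is $\sigma=s^*+v+w\in\operatorname{int}\mathcal K$ with $v\in\mathbb E_0$ and $w\perp\mathcal L^{a^*}$. On $u+\mathcal M$, the objective $F(\xi):=\langle s^*,\xi\rangle-\ln\det\xi$ equals

$$\langle\sigma,\xi\rangle-\ln\det\xi-\langle v+w,u\rangle .$$

The sublevel sets of $\langle\sigma,\cdot\rangle-\ln\det$ are compact subsets of $\operatorname{int}\mathcal K$. So a unique minimizer $\xi(u)$ exists. Moreover, if $u$ and $\Psi(u)$ are bounded above in norm and value, respectively, then $u=\pi_0\xi(u)$ stays in a compact subset of $\operatorname{ri}\mathcal K_0$. This gives the boundary behavior.

By the implicit function theorem, $\xi(u)$ is smooth. For $h\in\mathbb E_0$, let $\tilde h:=\xi'(u)h\in h+\mathcal M$. Differentiating $DF(\xi(u))[\mathcal M]=0$ gives $D^2F[\tilde h,\mathcal M]=0$. Since also $\xi''(u)[h,h]\in\mathcal M$, we obtain

$$D^2\Psi[h,h]=D^2F[\tilde h,\tilde h],\qquad D^3\Psi[h,h,h]=D^3F[\tilde h,\tilde h,\tilde h].$$

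Strict convexity and self-concordance therefore pass from $F$ to $\Psi$.

(b) The map $\xi\mapsto tD_t^{-1}\xi$ preserves $\operatorname{int}\mathcal K$ and takes $u+\mathcal M$ onto $tu+\mathcal M$. It leaves $\langle s^*,\xi\rangle$ unchanged and multiplies $\det\xi$ by $t^\vartheta$.

(c) If $\delta>0$, then $\vartheta=\sum_i(1-a_i^*)$ exceeds the rank of $\mathbb E_0$. So $\Psi+\ln\det_0$ is not constant, by (b).

If $\delta=0$, then $a^*$ is an idempotent. The map $P(e-2a^*)=\pi_0-\pi_{1/2}+\pi_1$ preserves problem (11), so $\pi_{1/2}\xi(u)=0$. On $\mathbb E_0\oplus\mathbb E_1$ the determinant factors, and the minimization over the component in $\mathbb E_1$ does not involve $u$. □

**Theorem 4.1.** *Assume* (A1), (A2) *and $X_*\neq\{0\}$. Then*

$$\lim_{\mu\to0^+}x(\mu)=\operatorname{argmin}\{\Psi(u)+\langle g,u\rangle\mid u\in\operatorname{ri}X_*\}.$$

*In particular, if $X_*$ is bounded, the classical central path converges to the analytic center of $X_*$ with respect to $\Psi$.*

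**Proof.** Since $\mathcal L_0=\mathcal L\cap\mathbb E_0$, we have $x^*+\mathcal L^{a^*}=(\mathcal V\cap\mathbb E_0)+\mathcal M$. In (9), fix $u=\pi_0\xi$ and minimize first over the component in $\mathcal M$. What remains is the minimization of $\Psi(u)+\langle g,u\rangle$ over $\mathcal V\cap\operatorname{ri}\mathcal K_0=\operatorname{ri}X_*$. Its unique solution is $\pi_0\hat\xi$, which is the limit by Theorem 3.1(b). □

If $X_*=\{0\}$, the limit is of course $0$. For $\delta=0$ and $g=0$, Proposition 4.1(c) recovers the usual analytic center. We next obtain the counterpart of [1, Theorem 5.2] for the distance (3).

**Corollary 4.1.** *Assume* (A1) *and $X_*\ne\{0\}$. Let $x^0\in\mathcal V\cap\operatorname{int}\mathcal K$, and let*

$$x^k:=\operatorname{argmin}\{\lambda_k\langle c,x\rangle+H(x,x^{k-1})\mid x\in\mathcal V\cap\operatorname{int}\mathcal K\},$$

*where $\lambda_k>0$ and $\sigma_k:=\lambda_1+\dots+\lambda_k\to\infty$. Then $x^k$ converges to the unique minimizer of $\Psi(u)+\langle(x^0)^{-1},u\rangle$ over $\operatorname{ri}X_*$.*

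**Proof.** Each step is well defined by Lemma 2.3 and satisfies $(x^k)^{-1}\in(x^{k-1})^{-1}+\lambda_kc+\mathcal L^\perp$. Summing these relations, as in [1, Proposition 5.3(a)], gives $x^k=x(1/\sigma_k)$ for $g=(x^0)^{-1}$. Apply Theorem 4.1. □

The exponent also determines which reparametrizations make the path analytic.

**Theorem 4.2.** *Assume* (A1) *and* (A2), *and let $q\le2^\delta$ be the least common denominator of the eigenvalues of $a^*$. For a positive integer $\rho$, the map $t\mapsto x(t^\rho)$, $t>0$, extends analytically to $t=0$ if and only if $q$ divides $\rho$. The dual path $\mu x(\mu)^{-1}$ is also analytic in $\mu^{1/q}$ at zero.*

**Proof.** Write $a^*=\sum a_ip_i$. By Theorem 3.1(a), $\langle p_i,x(\mu)\rangle\asymp\mu^{a_i}$. Analyticity therefore forces $\rho a_i\in\mathbb Z$ for all $i$, so $q$ divides $\rho$.

For the converse, note that $2q\beta$ is an integer for every weight $\beta$. Using the basis in (5), define for real $t$ the polynomials

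$$R_t:=\sum_\beta t^{2q\beta}\pi_\beta,\qquad l_j(t):=\sum_{\beta\le\beta_j}t^{2q(\beta_j-\beta)}\pi_\beta l_j .$$

Consider the analytic function

$$G(z,t):=\langle s^*+R_tg,\xi\rangle-\ln\det\xi,\qquad \xi=x^*+\sum_jz_jl_j(t)\in\operatorname{int}\mathcal K .$$

At $t=0$ this is the objective of (9), which has a critical point with positive definite Hessian in $z$. The implicit function theorem gives an analytic family $\zeta(t)$ of minimizing points $\xi$ for $t$ near zero.

For $t\ne0$ of either sign, $R_t=P(\sum_it^{qa_i}p_i)$ preserves $\operatorname{int}\mathcal K$. It maps $x^*+\operatorname{span}\{l_j(t)\}$ onto $\mathcal V$. Under this substitution, $G(\cdot,t)$ becomes the objective of (2) with $\mu=t^{2q}$, up to an additive constant. Hence

$$x(t^{2q})=R_t\zeta(t),\qquad t^{2q}x(t^{2q})^{-1}=\Big(\sum_\beta t^{2q(1-\beta)}\pi_\beta\Big)\zeta(t)^{-1}.$$

The right-hand sides are analytic at $t=0$, and the left-hand sides are even in $t$. Both are therefore analytic in $t^2=\mu^{1/q}$. □

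For $\delta=0$ this gives analyticity in $\mu$, as in [3]. For $\delta=1$, it shows that the degenerate eigenvalue of $x(\mu)$ always has order exactly $\sqrt\mu$.

## 5. Examples over SOCs

We identify the three-dimensional SOC with the cone of positive semidefinite $2\times2$ matrices. Each program below is put in the form (1) by taking its constraint blocks as the variable $x$.

**Lemma 5.1.** *Assume* (A1) *and* (A2).

(a) *Let $a$ be an exponent with $x(\mu)\lesssim\mu^a$. If there are feasible points $y(\mu)\asymp\mu^a$ with optimality gap $O(\mu)$, then $a=a^*$.*

(b) *Suppose $\mathcal K=\mathcal K'\times\mathbb R_+$ and $X_*=\{(ud,1-u)\mid0\le u\le1\}$ with $d\neq0$. For $g=0$, the limit of the path has $u=1-1/\vartheta$.*

**Proof.** Part (a) follows from Lemmas 2.3(b) and 2.2. In (b), the last factor lies in $\mathbb E_0$, so it contributes the separate term $-\ln(1-u)$ to (11). By Proposition 4.1(b), the restriction of $\Psi$ to $\operatorname{ri}X_*$ is $-(\vartheta-1)\ln u-\ln(1-u)$ plus a constant. Apply Theorem 4.1. □

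**Example 5.1.** For an integer $k\ge0$, minimize $w_0$ subject to

$$\begin{pmatrix}u&w_j\\ w_j&w_{j-1}\end{pmatrix}\succeq0\quad(j=1,\dots,k+1),\qquad 1-u\ge0 .$$

The solutions are $w=0$, $0\le u\le1$. On the path, $w_0=O(\mu)$ and $w_j^2\le w_{j-1}$, so $w_j=O(\mu^{2^{-j}})$. The feasible points $u=\frac12$, $w_j=\frac14\mu^{2^{-j}}$ attain these orders.

By Lemma 5.1(a), $a^*$ equals $\operatorname{diag}(0,2^{1-j})$ on block $j$ and $0$ on the last block. Thus $\delta=k$ and $q=2^\delta$, so the bound of Theorem 3.2 is attained for every $\delta$. Here $\vartheta=2k+1+2^{-k}$, and the classical path converges to the solution with

$$u=1-\frac1{2k+1+2^{-k}} .$$

The usual analytic center has $u=1-1/(k+2)$.

**Example 5.2.** The barrier $\Psi$ need not be a weighted logarithmic barrier of the face. Minimize $y_1+y_2$ subject to

$$\begin{pmatrix}u_1&w\\ w&y_1\end{pmatrix}\succeq0,\qquad \begin{pmatrix}u_2&w\\ w&y_2\end{pmatrix}\succeq0,\qquad w\ge0 .$$

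Take $x^*=0$ and $s^*=c$. Let $a$ be $\operatorname{diag}(0,1)$ on both matrix blocks and $\frac12$ on the last block. Then $\mathcal L^a=\mathcal L$, and (B1) and (B2) are clear. Condition (B3) is verified by the point with both matrix blocks equal to $\left(\begin{smallmatrix}2&-1\\-1&1\end{smallmatrix}\right)$ and last block $4$. So $a=a^*$.

The minimum in (11) occurs at $y_i=1+w^2/u_i$ and $2w^2=(u_1^{-1}+u_2^{-1})^{-1}$. This gives

$$\Psi(u_1,u_2)=-\ln(u_1u_2)+\tfrac12\ln\big(u_1^{-1}+u_2^{-1}\big)+\text{const},\qquad\vartheta=\tfrac52 .$$

Our last construction indicates why a much simpler formula for the limit should not be expected. A *simple stochastic game* [18] is a finite directed graph with two sinks $\mathbf 0$ and $\mathbf 1$. Every other vertex $i$ has two successors $j,k$ and is of type max, min or average. Two players choose the successor at the max and min vertices, and a fair coin chooses it at the average vertices. The game is *stopping* if play reaches a sink almost surely, for all strategies and starting vertices.

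The values of a stopping game are the unique numbers $v_i\in[0,1]$ with $v_{\mathbf 0}=0$ and $v_{\mathbf 1}=1$ such that each other $v_i$ is the maximum, minimum or average of $v_j,v_k$, according to the type of $i$. Solving general simple stochastic games reduces in polynomial time to computing the values of stopping games [18].

The vertices of positive value form the smallest set that contains $\mathbf 1$, every max or average vertex with a successor in the set, and every min vertex with both successors in it. The remaining vertices can therefore be merged with $\mathbf 0$ in polynomial time.

**Proposition 5.1.** *Consider a stopping game with $v_i>0$ for all $i\ne\mathbf 0$. Minimize $z_{\mathbf 1}$ subject to $1-z_{\mathbf 0}\ge0$, $z_i\ge0$ for every vertex $i$, and*

$$\begin{aligned}
&z_j-2z_i\ge0,\quad z_k-2z_i\ge0&&\text{at each max vertex},\\
&z_j+z_k-4z_i\ge0&&\text{at each min vertex},\\
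&\begin{pmatrix}z_j&2z_i\\2z_i&z_k\end{pmatrix}\succeq0&&\text{at each average vertex}.
\end{aligned}$$

(a) *This SOCP satisfies* (A1), *and its solution set is the segment $0\le z_{\mathbf 0}\le1$, $z_i=0$ for $i\ne\mathbf 0$. The set of eigenvalues of $a^*$ is the set of values of the game.*

(b) *Suppose that, for these SOCPs with at most one constraint repeated, the limit of the classical central path can be computed to $N$ binary digits in time polynomial in $N$ and the input size. Then simple stochastic games can be solved in polynomial time.*

**Proof.** (a) Define an exponent $a$ blockwise as follows:

- $0$ on $1-z_{\mathbf 0}$, and $v_i$ on $z_i$;
- $v_j$ and $v_k$ on the two constraints of a max vertex;
- $v_i$ on the constraint of a min vertex;
- $\operatorname{diag}(v_j,v_k)$ on the block of an average vertex.

Let $z$ be feasible with $z_{\mathbf 1}\le C\mu$, where $\mu\le1\le C$, and put $M:=\max_iz_i\mu^{-v_i}$. At each vertex other than a sink, the constraints give $z_i\mu^{-v_i}\le M/2$. Hence $M\le C$. If $z_{\mathbf 1}=0$, letting $\mu\to0$ gives $z_i=0$ for all $i\ne\mathbf 0$. Since the stated segment is feasible, it is the solution set.

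Let $T_i$ be the largest expected number of moves needed to reach a sink from $i$, over all pairs of strategies. It is finite because the game is stopping. We have $T_i=1+\max(T_j,T_k)$ at max and min vertices, and $T_i=1+(T_j+T_k)/2$ at average vertices. Set $z_i:=\frac12\,8^{-T_i}\mu^{v_i}$. Then

- $2z_i\le\frac14\min(z_j,z_k)$ at max vertices;
- $4z_i\le\frac12(z_j+z_k)$ at min vertices;
- $2z_i=\frac14\sqrt{z_jz_k}$ at average vertices.

These points are strictly feasible, so (A1) holds. Their blocks form a family $y(\mu)\asymp\mu^a$ with gap $\mu/2$. The bound $M\le C$ and (J4) give $x(\mu)\lesssim\mu^a$. By Lemma 5.1(a), $a=a^*$.

(b) By Lemma 5.1(b), the limit has $z_{\mathbf 0}=1-1/\vartheta$. Now repeat the constraint $z_i\ge0$. The proof of (a) is unchanged, $a^*$ acquires one more eigenvalue $v_i$, and $\vartheta$ increases by $1-v_i$. Thus the two limits determine $v_i$. Since $\vartheta\le n$ and the denominator of $v_i$ is at most $2^n$ by Theorem 3.2, it suffices to know $O(n)$ digits of each limit. □

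For example, take two average vertices $i,j$, where $i$ has successors $j,\mathbf 1$ and $j$ has successors $i,\mathbf 0$. Their values are $\frac23$ and $\frac13$. Hence $q=3$, and no reparametrization $\mu=t^{2^l}$ makes this central path analytic at zero.

## 6. Conclusions

For a strictly feasible, solvable linear program over a symmetric cone, one element $a^*$ governs the end of every logarithmic central path satisfying (A2). It gives the orders of all eigenvalues along the path, the barrier $\Psi$ that selects the limit, and the exact reparametrization that restores analyticity. It also supplies the selection rule for the logarithmic interior proximal method, which the boundary-continuity argument of [1] does not reach.

The results concern linear objectives and the logarithmic barrier. They do not cover general convex objectives or the determinant-power distances of [1, Example 4.2]. The WFR needs a complementary pair of solutions and exact answers to conic feasibility problems, and our bound on its length is exponential. We do not know whether polynomially many such feasibility problems suffice to find $a^*$.
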